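# A branch-and-bound approach for nested semi-infinite problems, with logarithmic complexity on almost all C² instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers box-constrained problems with an inequality constraint built from finitely many functions by arbitrarily nested minima and maxima. Standard, generalized and existence-constrained semi-infinite programs are special cases. The branch-and-bound approach of Marendet, Goldsztejn, Chabert and Jermann is extended to these problems. Its verified upper bounds converge to the optimal value exactly when this value is approached by strictly feasible points. They converge with order two for C² data if one minimizer satisfies the Mangasarian–Fromovitz condition. The main result concerns C² data in which the objective and each constraint function are independently perturbed by polynomials of a fixed degree. For almost every perturbation, and for any number of quantifier alternations, the number of decision and parameter boxes per depth stays bounded. A tolerance ε is then certified with O(log(1/ε)) boxes and arithmetic operations, where the constant depends on the problem.

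*Keywords:* Semi-infinite programming, branch-and-bound, quantified constraints, cluster effect, genericity

## 1. Introduction

We study nonlinear programs

$$f^*=\min\{f(x): x\in[0,1]^n,\ g(x)\le 0\},\tag{1}$$

where $g$ is obtained from finitely many functions by taking minima and maxima, in any order, over finite sets or over boxes. Three typical choices of $g(x)$ are

$$\max_y \tilde g(x,y),\qquad \max_y\min\big(\tilde g,-u_1,\dots,-u_r\big)(x,y),\qquad \max_y\min_z\max_j g_j(x,y,z).\tag{2}$$

The first gives a standard semi-infinite program (SIP). The second is the usual description of a generalized semi-infinite program (GSIP), whose parameters are restricted by $u_j(x,y)\le0$. The third gives a SIP with existence constraints. As the next example shows, nesting creates lower-level degeneracies that small perturbations do not remove.

**Example 1.** *With all variables in $[-1,1]$, minimize $x_2$ subject to $g(x)\le0$, where*

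$$g(x)=\max_y\min\big(\max(y+x_1-x_2,\ 2y-2x_1-x_2),\ -y-x_2\big).$$

*Pairing the third function with each of the first two gives $g(x)=\max(x_1/2,-2x_1/3)-x_2$. The minimizer is the origin. There, three functions are active at the single scalar parameter $y=0$, so the lower-level program violates linear independence. After a small C¹ perturbation, $g$ is still the maximum of two such smooth branches, and both vanish at the minimizer. The third function decreases in $y$, so both branches are attained at the same parameter. The degeneracy therefore persists.*

Marendet, Goldsztejn, Chabert and Jermann [14] solve standard SIPs by attaching a paving of the parameter domain to each decision box. Their main result, Theorem 20, extends the directional search of [13]. It assumes C¹ data, convergent pavings, and a unique global minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). It shows that the search eventually produces feasible points converging to this minimizer. No rate or bound on the number of boxes is stated, and the extension to GSIPs is left open.

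Finite termination is known in greater generality. Slater-type assumptions suffice for SIPs [1, 15] and for branch-and-bound with finitely many constraints [11, 18]. Global methods exist for GSIPs [12, 16] (see also [7]) and for existence constraints [4]. Ratschan's algorithm [17] handles arbitrary quantified inequalities and terminates on numerically stable inputs. For standard SIPs, iteration bounds for discretization methods are derived in [19] from coverings of the parameter domain.

On the other hand, for finitely many constraints, second-order bounds and suitable growth conditions keep the number of boxes near a minimizer bounded [5, 10, 20]. For GSIPs, lower-level nondegeneracy holds at generic local minimizers [6]. By Example 1, this property does not extend to deeper nestings. We are not aware of an earlier logarithmic bound on the number of boxes for GSIPs or for nested constraints.

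We improve Theorem 20 of [14] in three ways.

1. We replace the directional search by a restriction computed on nested pavings, which applies to every constraint of the above form.
2. For continuous data, its upper bounds converge under a necessary and sufficient condition, without uniqueness or MFCQ. For C² data they have order two if one minimizer satisfies MFCQ (Theorem 6).
3. For almost all C² data, in the sense made precise in Section 4, the complete algorithm uses $O(\log(1/\varepsilon))$ boxes, parameter boxes included (Theorem 13).

Convergence in the second point adapts the restriction of the right-hand side of [11, 15]. The third point is the main contribution. It rests on a stability property of nearly optimal parameters that holds generically at every level of nesting, even where nondegeneracy fails. As in Theorem 20 of [14], equality constraints are not covered.

Section 2 fixes the notation. Section 3 describes the algorithm and proves its convergence. Section 4 bounds the number of boxes.

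## 2. Background

### 2.1. Nested constraints

Let opt stand for min or max. A *formula* $\psi$ in $d$ variables is one of the following:

- an *atom*, that is, a continuous function on $\mathbb R^d$;
- $\psi(p)=\operatorname{opt}(\psi_1(p),\dots,\psi_r(p))$, where the $\psi_j$ are formulas in $d$ variables;
- $\psi(p)=\operatorname{opt}_{z\in[0,1]}\psi'(p,z)$, where $\psi'$ is a formula in $d+1$ variables.

In (1), $f$ is continuous and $g$ is a formula in $n\ge1$ variables. After rescaling, a quantifier over a box is a sequence of scalar quantifiers. Several constraints are merged by a maximum. Different occurrences of a subformula are regarded as different subformulas. Formulas are continuous, and they are locally Lipschitz if their atoms are. We use the maximum norm.

A *position* is a pair $(\psi,p)$. A *move* leads from it to $(\psi_j,p)$ in the second case above, and to $(\psi',(p,z))$ with $z\in[0,1]$ in the third. The *loss* of a move from $(\psi,p)$ to $(\psi',q)$ is $|\psi'(q)-\psi(p)|$. A move is *optimal* if its loss is zero.

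Define

$$v(b)=\min\{f(x):x\in[0,1]^n,\ g(x)\le b\},$$

with $\min\emptyset=+\infty$. A feasible problem is *stable* if $f^*=\inf\{f(x):x\in[0,1]^n,\ g(x)<0\}$.

We say that a minimizer $x_*$ satisfies MFCQ if there are a vector $u$ and $\gamma>0$ such that, for all small $t>0$, $x_*+tu\in[0,1]^n$ and $g(x_*+tu)\le-\gamma t$. For standard SIPs with C¹ data, this follows from the MFCQ of [14], where the bounds on $x$ are among the constraints.

**Remark 2.** *The feasible set of a GSIP lies between $\{g<0\}$ and $\{g\le0\}$, where $g$ is the second formula in (2). The lower bounds, upper bounds and feasible points computed below are therefore valid for the GSIP itself.*

### 2.2. Generalized gradients and null sets

We use the following facts from [3, Chapter 2]. The generalized gradient $\partial\psi(p)$ of a locally Lipschitz function is the convex hull of the limits of gradients at points tending to $p$. It is locally bounded, has a closed graph, and satisfies $\partial(-\psi)=-\partial\psi$. Its support function is the generalized directional derivative. For a finite minimum or maximum, it lies in the convex hull of the generalized gradients of the active functions. If $z$ is a local extremum of $\psi(p,\cdot)$, then $\partial\psi(p,z)$ contains a vector whose last component is zero.

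Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset with empty interior in a semialgebraic manifold has lower dimension, and hence measure zero [2]. Finally, a C¹ map from an open subset of $\mathbb R^{P'}$ to $\mathbb R^P$ has a null image if $P'<P$, and preserves null sets if $P'=P$.

## 3. Extension of bounding methods to nested constraints

The algorithm proceeds depth by depth. At depth $k$, the interval $[0,1]$ is partitioned into the intervals $[j2^{-k},(j+1)2^{-k})$, the last one being closed. A *cell* is a product of such intervals.

We suppose that numbers $\delta_k>0$ tending to zero are given. For $f$ and for each atom, we can compute on any cell of depth $k$ an affine function that approximates it there within $\delta_k$. For C² data, Taylor's formula with an interval bound on the Hessians allows

$$\delta_k=\delta_0\,4^{-k}.\tag{3}$$

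### 3.1. Evaluation on nested pavings

The algorithm keeps a set of *live* decision cells, some of which are *marked* as feasible. It also keeps live cells for each subformula of $g$. The live cells of $g$ itself are the unmarked live decision cells. At depth $0$, the only cell of each domain is live, and nothing is marked.

We maintain the following analogue of requirement (9) in [14].

> **(R)** If $p$ lies in a live cell of $\psi$, every optimal move from $(\psi,p)$ ends in a live cell.

Models $\psi_k$ are defined on the live cells, starting from the atoms. The model of an atom is its affine approximation on each cell, and $f_k$ is defined in the same way. For any other subformula, $\psi_k(p)$ is the infimum or supremum, according to its type, of $\psi'_k(q)$ over the moves to positions $(\psi',q)$ that lie in live cells. On marked cells we put $g_k=-\infty$.

### 3.2. Lower and upper bounding

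In this subsection $x$ ranges over the live decision cells. The lower bound is

$$L_k=\inf\{f_k(x)-\delta_k:\ g_k(x)\le\delta_k\}.$$

If the set $\{g_k<-\delta_k\}$ is nonempty, we choose a point $x_k$ in it that minimizes $f_k$ over this set to within $\delta_k$, and put

$$U_k=\min\{U_{k-1},\ f_k(x_k)+\delta_k\}.$$

Otherwise $U_k=U_{k-1}$. Initially $U_{-1}=+\infty$. The *incumbent* is the point that gave the current upper bound. No separate feasibility check is needed.

### 3.3. Refinement of the pavings

The passage to depth $k+1$ has four steps.

1. A live decision cell is *retained* if it contains a point $x$ with $g_k(x)\le\delta_k$ and $f_k(x)-\delta_k\le U_k$.
2. A retained decision cell on which $g_k<-\delta_k$ everywhere is marked. The other retained decision cells are the retained cells of $g$.
3. The subformulas are processed from $g$ down to the atoms. Let $\psi'$ be an immediate subformula of $\psi$. A live cell of $\psi'$ is retained if it contains the end point $q$ of a move from some $(\psi,p)$, where $p$ lies in a retained cell of $\psi$ and
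$$|\psi'_k(q)-\psi_k(p)|\le2\delta_k.\tag{4}$$
4. All retained cells are bisected in every coordinate. The resulting cells are the live cells of depth $k+1$, and marks are inherited.

The algorithm stops when $U_k-L_k\le\varepsilon$ or when no decision cell is retained. In the analysis we ignore the first stopping rule.

**Proposition 3.** *At every depth, (R) holds, $|\psi_k-\psi|\le\delta_k$ on the live cells of each subformula $\psi$, and $g<0$ on marked cells.*

*Proof.* Requirement (R) holds at depth $0$. Suppose that it holds at depth $k$. Restricting to moves that end in live cells then changes no minimum or maximum, so the error bound passes from the atoms to all subformulas. In particular, $g<0$ on newly marked cells. An optimal move from a retained cell ends in a live cell and satisfies (4). That cell is therefore retained, and (R) holds at depth $k+1$. □

**Remark 4.** *Test (4) compares the two models at the same point $p$. For $\tilde g(x,y)=x-y^2$ and cells of width $w$, comparing interval bounds over the whole decision cell keeps about $w^{-1/2}$ parameter cells. With (3), test (4) keeps a bounded number. In [14], the extra cells are removed by derivative tests, which require a smooth lower-level objective.*

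**Remark 5.** *The models are piecewise affine, so every step can be performed by Fourier–Motzkin elimination. The number of arithmetic operations and comparisons at one depth is bounded in terms of the formula and the number of live cells. For a standard SIP, the models are maxima of affine functions on each cell, and the steps reduce to linear programming.*

### 3.4. Convergence of the algorithm

**Theorem 6.** *If (1) is infeasible, the algorithm detects this at a finite depth. Otherwise, every incumbent satisfies $g<0$, and for all $k$*

$$v(2\delta_k)-2\delta_k\le L_k\le f^*\le U_k\le v(-3\delta_k)+3\delta_k.\tag{5}$$

*Consequently $L_k\to f^*$, and $U_k\to f^*$ if and only if the problem is stable. In that case, every accumulation point of the incumbents is a global minimizer. If $f$ is Lipschitz and one global minimizer satisfies MFCQ, then $U_k-f^*=O(\delta_k)$.*

*Proof.* By Proposition 3, $g_k(x)\le\delta_k$ implies $g(x)\le2\delta_k$. This proves the first inequality in (5). It also proves the claim on infeasible problems, since $\min g>2\delta_k$ for large $k$. Likewise, $g_k(x)<-\delta_k$ implies $g(x)<0$. Hence the incumbents are strictly feasible, and $U_k\ge\inf_{g<0}f\ge f^*$.

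By Step 1 and induction, every feasible $x$ with $f(x)\le U_{k-1}$ lies in a live decision cell of depth $k$. Applying this to a global minimizer gives $L_k\le f^*$.

Suppose that $v(-3\delta_k)$ is finite and attained at $x$. If $f(x)>U_{k-1}$, the last inequality in (5) is immediate. Otherwise $x$ lies in a live cell and $g_k(x)\le-2\delta_k$. Then

$$U_k\le f_k(x_k)+\delta_k\le f_k(x)+2\delta_k\le f(x)+3\delta_k.$$

As $b\downarrow0$, we have $v(b)\to f^*$ by compactness, and $v(-b)\to\inf_{g<0}f$. This gives the statements on limits. Under MFCQ, the point $x_*+(b/\gamma)u$ shows that $v(-b)\le f^*+O(b)$. □

## 4. Absence of the cluster effect for almost all problems

From now on, $f$ and the atoms are C². Following the use of the improvement function in [18], we associate with a feasible problem the formula without free variables

$$\Phi=\min_{x_1}\cdots\min_{x_n}\max\big(f(x)-f^*,\ g(x)\big),$$

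in which $f-f^*$ is an atom. Its value is zero, and the minima are attained exactly at the global minimizers of (1). This formula is used only in the analysis.

Let $N$ be the largest number of variables of a subformula of $\Phi$. Let $h$ be the largest number of moves from $\Phi$ to an atom, and put $K=(N+1)^h$. We add to $f$, and independently to each atom of $g$, a polynomial of degree at most $6K$ in all of its variables. The coefficients of these polynomials form a vector $c\in\mathbb R^P$. "Almost every" refers to Lebesgue measure on $\mathbb R^P$, as in the theory of prevalence [8]. We omit $c$ from the notation for the perturbed functions.

### 4.1. The tree of optimal moves

Let $\mathcal T$ be the tree of all positions reached from $\Phi$ by optimal moves. Every node of $\mathcal T$ has value zero. We write $\pi'\succeq\pi$ if $\pi'$ is $\pi$ or lies below it. A *leaf* $l$ is a node whose formula is an atom $\varphi_l$.

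A *variable node* is a node reached by choosing a number $z\in[0,1]$. It is *interior* if $0<z<1$, and a *boundary* node otherwise. For a leaf $l\succeq\nu$, let $a_{l\nu}$ be the partial derivative of $\varphi_l$, at the point of $l$, with respect to the variable chosen at $\nu$. Let $H_l$ be the Hessian of $\varphi_l$ at that point. We call $(a_{l\nu})_{l\succeq\nu}$ the *column* of $\nu$. A finitely supported vector $\omega$ of weights on the leaves is *balanced at $\nu$* if

$$\sum_{l\succeq\nu}\omega_l\,a_{l\nu}=0.$$

**Lemma 7.** *For every node $\pi$ of $\mathcal T$, there is a probability vector supported on at most $K$ leaves $l\succeq\pi$ that is balanced at every interior node $\nu\succeq\pi$.*

*Proof.* We first prove a claim by induction on the height $j$ of $\psi$. Let $(\psi,p)$ be a node other than the root, and let $\xi\in\partial\psi(p)$. The claim is that

$$\xi=\sum_l\mu_l\nabla_p\varphi_l$$

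for a probability vector $\mu$ supported on at most $(N+1)^j$ leaves $l\succeq(\psi,p)$, and balanced at all interior nodes strictly below $(\psi,p)$.

This is clear for atoms. Representation and balance are preserved by convex combinations. For a finite minimum or maximum, the claim therefore follows from Section 2.2 and Carathéodory's theorem.

Let $\psi(p)=\min_z\psi'(p,z)$; the case of a maximum follows by changing signs. Let $E(p)$ be the set of $\xi$ such that $(\xi,\eta)\in\partial\psi'(p,z)$ for some optimal $z$ and some $\eta$, with $\eta=0$ if $0<z<1$. The graph of $E$ is closed.

Suppose that $\psi$ is differentiable at $p'$, and let $z'$ be optimal for $p'$. Then $\psi'-\psi$ attains its minimum over $\mathbb R^d\times[0,1]$ at $(p',z')$. So the generalized derivative of $\psi'$ there, in a direction $(u,\tau)$, is at least $\nabla\psi(p')\cdot u$ whenever $\tau$ is tangent to $[0,1]$ at $z'$. Convex separation gives $\nabla\psi(p')\in E(p')$. It follows that $\partial\psi(p)\subseteq\operatorname{conv}E(p)$.

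By induction, each element of $E(p)$ is represented by weights at a child of $(\psi,p)$. If this child is interior, the weights are also balanced at it, because $\eta=0$. Carathéodory's theorem completes the proof of the claim.

If $\pi$ is an interior node, apply the claim to a generalized gradient whose last component is zero. If $\pi$ is any other node except the root, apply it to any generalized gradient. For the root, use one of its children. □

Consider a finite subtree that contains the root and whose terminal nodes are leaves. Its *pattern* records its structure as an ordered tree, the subformula at each node, and whether each variable node has coordinate $0$, $1$ or an interior coordinate. There are finitely many patterns with at most $2K$ leaves.

For a given pattern, let $\mathcal Z$ be the set of triples $(\mu,a,H)$, where $a$ and $H$ are arbitrary arrays of gradients and Hessians, and $\mu$ is a positive probability vector balanced at all interior nodes. The balance equations involve distinct columns of $a$. Hence $\mathcal Z$ is a semialgebraic manifold, and it is a vector bundle over the open simplex.

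The next lemma is a multijet transversality argument.

**Lemma 8.** *For each pattern with at most $K$ leaves, fix a semialgebraic set $\mathcal B\subseteq\mathcal Z$ with empty interior. For almost every $c$ such that (1) is feasible, $\mathcal T$ has at most $K$ leaves, and its derivatives satisfy $(\mu,a,H)\in\mathcal Z\setminus\mathcal B$ for some $\mu$.*

*Proof.* Fix a pattern with $\ell\le2K$ leaves and $s$ interior nodes. Let $u\in(0,1)^s$ give the interior coordinates, with siblings distinct. Two leaves with the same atom then have different points.

Polynomials of degree at most $6K-1$ can have arbitrary values, gradients and Hessians at $2K$ distinct points. Indeed, to treat one point, multiply a quadratic polynomial by the cubes of affine functions that vanish at the other points and not at this one. Thus, for each $u$, the map from $c$ to the values, gradients and Hessians at the leaves is affine and onto.

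Let $T$ be the subtree spanned by the support of a vector $\mu$ given by Lemma 7 at the root. Suppose that $T\ne\mathcal T$. Choose $\pi\notin T$ whose parent belongs to $T$, and take weights $\mu'$ from Lemma 7 at $\pi$. Consider the pattern spanned by both supports. The following $\ell+s$ equations hold:

- each leaf belonging to $g$ has value $0$, and $f$ has the value $t=f^*$ at each objective leaf;
- $\mu$ is balanced at the interior nodes of $T$, and $\mu'$ is balanced at the new interior nodes.

Regard $t$ as a free unknown. These equations are C¹ in $(u,\mu,\mu',t,c)$ and affine in $c$. By the surjectivity above, they have rank $\ell+s$ in $c$. We can therefore solve them for $\ell+s$ coordinates of $c$, with finitely many possible choices of these coordinates. Then $c$ is a C¹ function of

$$s+(\ell-2)+1+(P-\ell-s)=P-1$$

variables. Such vectors $c$ form a null set. Hence $\mathcal T=T$ for almost every $c$.

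Now write the same equations for the pattern of $T$, with the single vector $\mu$. They express $c$ as a C¹ function of $P$ variables $(u,\mu,t,c'')$, where $c''$ collects the remaining coordinates of $c$. For fixed $(u,\mu,t)$, the map $c''\mapsto(a,H)$ is affine and onto the fiber of $\mathcal Z$ over $\mu$. For almost every $\mu$, the set $\mathcal B$ is null in this fiber. By Fubini's theorem, the variables $(u,\mu,t,c'')$ for which $(\mu,a,H)\in\mathcal B$ form a null set. Its image in $\mathbb R^P$ is also null. □

### 4.2. Local form of the subformulas

Let $m$ be a function with $m(p)=0$. A *local form* of $m$ at $p$ is a triple $(\sigma,\kappa,\Lambda)$ such that

$$m(p')=\sigma(p')+\Lambda(\kappa(p'))+o(\|\kappa(p')\|)\qquad(p'\to p).\tag{6}$$

Here $\sigma$ and $\kappa=(\kappa_1,\dots,\kappa_e)$ are C² near $p$ and vanish at $p$, and $\Lambda:\mathbb R^e\to\mathbb R$ is Lipschitz and positively homogeneous. The remainder is required to vanish where $\kappa$ does. For $e=0$, (6) means that $m=\sigma$ near $p$.

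Separating a smooth part from a piecewise linear part is familiar from the study of continuous selections [9]. We do not require the gradients of the $\kappa_i$ to be independent.

Suppose that $\mathcal T$ is finite. We construct triples from the leaves upwards. A leaf receives $\sigma=\varphi_l$ and $e=0$. At each variable node, we *eliminate* the last variable. At each node that is not a leaf, we *merge* the triples coming from its children.

**Merging.** Given triples $(\sigma^j,\kappa^j,\Lambda^j)$ for $j=1,\dots,r$, put

$$\sigma=\sigma^1,\qquad\kappa=(\kappa^1,\dots,\kappa^r,\ \sigma^2-\sigma^1,\dots,\sigma^r-\sigma^1),$$

$$\Lambda(w^1,\dots,w^r,d_2,\dots,d_r)=\operatorname{opt}_j\big(d_j+\Lambda^j(w^j)\big),\qquad d_1=0.$$

**Elimination.** Let $\nu=(\psi',(p,z))$ be a variable node with triple $(\sigma,\kappa,\Lambda)$. We describe the case where its parent is a minimum. For a maximum, the inequalities in the tests are reversed and minima are replaced by maxima. The subscript $z$ denotes differentiation in the last variable at $(p,z)$.

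*(a) The node is interior and $e=0$.* The test *succeeds* if $\sigma_z=0$ and $\sigma_{zz}>0$. It is *degenerate* if $\sigma_{zz}=0$. On success, let $\zeta(p')$ be the critical point of $\sigma(p',\cdot)$ near $z$. The output is $\bar\sigma(p')=\sigma(p',\zeta(p'))$, with $e=0$.

*(b) All other cases.* Let $I=\mathbb R$ if $\nu$ is interior, and let $I$ be the closed inward half-line otherwise. Put

$$\Delta(\tau)=\tau\sigma_z+\Lambda(\tau\kappa_z).$$

The test *succeeds* if $\Delta(\tau)>0$ for all $\tau\in I\setminus\{0\}$. It is *degenerate* if $\Delta(\tau)=0$ for some such $\tau$.

Suppose that it succeeds. At a boundary node, put $\zeta(p')=z$. At an interior node we have $\kappa_z\neq0$, since a linear function cannot be positive on both half-lines. In this case take the first $i$ with $(\kappa_i)_z\ne0$, and define $\zeta$ implicitly by $\kappa_i(p',\zeta(p'))=0$. The output is

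$$\bar\sigma(p')=\sigma(p',\zeta(p')),\qquad\bar\kappa(p')=\kappa(p',\zeta(p')),\qquad\bar\Lambda(w)=\min_{\tau\in I}\big(\tau\sigma_z+\Lambda(w+\tau\kappa_z)\big).$$

At an interior node, the $i$-th component of $\bar\kappa$ vanishes identically. We delete it, and restrict $\bar\Lambda$ to $w_i=0$.

**Lemma 9.** *If all tests strictly below a node $(\psi,p)$ succeed, its triple is a local form of $\psi$ at $p$.*

*Proof.* Merging clearly turns local forms into a local form of their minimum or maximum. If $\psi$ is a finite minimum or maximum, only its children in $\mathcal T$ matter near $p$.

If $\psi(p')=\min_{z'}\psi'(p',z')$, then for $p'$ near $p$ every minimizer is close to one of the finitely many optimal $z$. It therefore suffices to show that elimination gives a local form of the minimum of $\psi'(p',\cdot)$ over a small neighborhood of $z$ in $[0,1]$.

In case (a), this minimum equals $\bar\sigma(p')$. The function $\zeta$ is C¹ and $\nabla\bar\sigma(p')=\nabla_p\sigma(p',\zeta(p'))$, so $\bar\sigma$ is C².

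In case (b), $\zeta$ is C². Write $F(w,\tau)=\tau\sigma_z+\Lambda(w+\tau\kappa_z)$. Since the test succeeds and $\Lambda$ is Lipschitz, there are $\gamma,C>0$ such that

$$F(w,\tau)\ge\gamma|\tau|-C\|w\|\quad(\tau\in I),\qquad F(w,0)\le C\|w\|.\tag{7}$$

Hence $\bar\Lambda$ is finite, Lipschitz and positively homogeneous. As $(p',\tau)\to(p,0)$, (6) gives

$$\psi'(p',\zeta(p')+\tau)=\bar\sigma(p')+F(\bar\kappa(p'),\tau)+o\big(|\tau|+\|\bar\kappa(p')\|\big).$$

On a small neighborhood, the remainder is at most $\frac\gamma2(|\tau|+\|\bar\kappa(p')\|)$ in absolute value. By (7), both the local minimum of the left-hand side and the minimum of $F$ are attained with $|\tau|=O(\|\bar\kappa(p')\|)$. For such $\tau$, the remainder is $o(\|\bar\kappa(p')\|)$. □

### 4.3. Genericity of the tests

The first and second derivatives of the constructed functions at their base points, the functions $\Lambda$, and the outcomes of the tests depend only on the pattern and on $(a,H)$. The dependence is semialgebraic. Indeed, derivatives are updated by rational formulas, which in case (a) give a Schur complement, and $\Lambda$ is defined by minima and maxima. We can thus run the construction at any point of $\mathcal Z$, using quadratic polynomials with the given derivatives at the leaves.

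**Lemma 10.** *Suppose that all tests strictly below $\pi=(\psi,p)$ succeed. There are weight vectors $\alpha,\beta^1,\dots,\beta^e$ on the leaves $l\succeq\pi$, balanced at all interior nodes strictly below $\pi$, such that*

$$\nabla\sigma(p)=\sum_l\alpha_l\nabla_p\varphi_l,\qquad\nabla\kappa_i(p)=\sum_l\beta^i_l\nabla_p\varphi_l.$$

*The entries of $\alpha$ sum to one. The $\beta^i$ are linearly independent, and the entries of each sum to zero. These vectors, the function $\Lambda$, and the tests strictly below $\pi$ depend only on the entries of $a$ and $H$ indexed by variable nodes strictly below $\pi$.*

*Proof.* At a leaf take $\alpha=1$. For merging, let $\alpha^j$ be the vector of the $j$-th child. Take $\alpha=\alpha^1$, and take as vectors $\beta$ those of the children together with the differences $\alpha^j-\alpha^1$ for $j\ge2$. In a linear relation between them, summing the entries over the $j$-th child shows that the coefficient of $\alpha^j-\alpha^1$ is zero. The remaining vectors are independent by induction, since different children have disjoint sets of leaves.

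Consider elimination at $\nu$, and let $b$ be its column. Then $\sigma_z=\alpha\cdot b$ and $(\kappa_j)_z=\beta^j\cdot b$. At a boundary node, keep the same vectors. In case (a), keep $\alpha$, which is balanced at $\nu$ because $\sigma_z=0$. At an interior node in case (b), implicit differentiation gives the vectors

$$\alpha-\frac{\alpha\cdot b}{\beta^i\cdot b}\,\beta^i,\qquad\beta^j-\frac{\beta^j\cdot b}{\beta^i\cdot b}\,\beta^i\quad(j\ne i).$$

They are balanced at $\nu$ and keep the other properties.

For the last statement, the construction strictly below $\pi$ commutes with fixing the variables $p$ at their base values. □

For a variable node $\nu$, let $\mathcal B_\nu\subseteq\mathcal Z$ be the set of points at which all tests strictly below $\nu$ succeed and the test at $\nu$ is degenerate. This set is semialgebraic.

**Lemma 11.** *The set $\mathcal B_\nu$ has empty interior in $\mathcal Z$.*

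*Proof.* We move a given point of $\mathcal B_\nu$ out of this set by an arbitrarily small change within $\mathcal Z$. No entry indexed only by nodes strictly below $\nu$ will change. By Lemma 10, the lower tests and $\alpha,\beta^i,\Lambda$ are then unaffected.

In case (a), add $\theta$ to the diagonal entry of $H_l$ indexed by $\nu$, for every $l\succeq\nu$. This adds the same function of the variable of $\nu$ to all these leaves. That function passes unchanged into $\sigma$ at each lower step, and it cancels in $\kappa$. Hence $\sigma_{zz}$ increases by $\theta$.

In case (b), let $b$ be the column of $\nu$ and let $\mathbf 1$ be the vector of ones. We have

$$\Delta(\tau)=\tau\,\alpha\cdot b+\Lambda(\tau\beta^1\cdot b,\dots,\tau\beta^e\cdot b).$$

Replacing $b$ by $b+\theta\mathbf 1$ adds $\tau\theta$ to $\Delta(\tau)$. This makes the test nondegenerate for all small $\theta\ne0$. At a boundary node there is no balance equation, so we remain in $\mathcal Z$.

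At an interior node we must also preserve balance. Here $e\ge1$. Let $\mu^\nu$ be the restriction of $\mu$ to the leaves $l\succeq\nu$. Its entries have a positive sum, whereas $\beta^1$ is nonzero with sum zero. These two vectors are therefore independent. After a first small change of $b$ within the hyperplane $\mu^\nu\cdot b=0$, we may assume that $\beta^1\cdot b\ne0$.

Now replace $b$ by $b+\theta\mathbf 1$ and $\mu$ by $\mu+\lambda\beta^1$, where

$$\lambda=-\theta\,\frac{\mu^\nu\cdot\mathbf 1}{\beta^1\cdot b}.$$

For small $\theta$, the new weights form a positive probability vector. They are balanced at $\nu$ by the choice of $\lambda$, and below $\nu$ by Lemma 10. The only other balance equations affected are those of the ancestors of $\nu$. Each is restored by adding a constant of size $O(\theta)$ to the column of that ancestor, which does not affect the test at $\nu$. The new point lies in $\mathcal Z\setminus\mathcal B_\nu$. □

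We can now prove the stability of nearly optimal moves.

**Proposition 12.** *For almost every $c$ such that (1) is feasible, $\mathcal T$ is finite and there are $C,\rho>0$ with the following property. Let $(\psi,p)$ be a node of $\mathcal T$. Suppose that a move from $(\psi,p')$ to $(\psi',q')$ has loss at most $\eta$, where $\|p'-p\|+\sqrt\eta\le\rho$. Then $\mathcal T$ has a node $(\psi',q)$ such that*

$$\|q'-q\|\le C\big(\|p'-p\|+\sqrt\eta\big).\tag{8}$$

*Proof.* Apply Lemma 8 with $\mathcal B=\bigcup_\nu\mathcal B_\nu$. This is a finite union of sets of lower dimension, by Lemma 11.

We first show, from the leaves upwards, that every test in $\mathcal T$ succeeds. Suppose that the tests strictly below $\nu$ succeed and that the parent of $\nu$ is a minimum. By Lemma 9, the triple at $\nu$ is a local form. In case (a), optimality of $z$ gives $\sigma_z=0$ and $\sigma_{zz}\ge0$. In case (b), we have

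$$\psi'(p,z+\tau)=\Delta(\tau)+o(|\tau|),\tag{9}$$

so optimality gives $\Delta\ge0$ on $I$. The test is not degenerate, hence it succeeds. Maxima are treated in the same way.

We now prove (8). Since $\mathcal T$ is finite, it suffices to treat one node. If $\psi$ is a finite minimum or maximum and $\rho$ is small, continuity shows that $(\psi',p)$ is a child in $\mathcal T$. We take $q=p$.

Let $\psi$ be a minimum over $[0,1]$, and write $q'=(p',z')$. For small $\rho$, compactness shows that $z'$ is as close as we wish to some optimal $z$ for $p$. We take $q=(p,z)$. In case (a), there is $\gamma>0$ such that

$$\gamma|z'-\zeta(p')|^2\le\psi'(p',z')-\psi'(p',\zeta(p'))\le\eta,$$

and $|\zeta(p')-z|=O(\|p'-p\|)$. In case (b), (9) and Lipschitz continuity give

$$\gamma|z'-z|\le\psi'(p,z')-\psi(p)\le\eta+O(\|p'-p\|).$$

Both estimates imply (8). Maxima are again symmetric. □

### 4.4. Complexity of the algorithm

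**Theorem 13.** *Let $g$ be any formula, and suppose that $f$ and its atoms are C². For almost every $c\in\mathbb R^P$, the algorithm applied to the perturbed problem, with approximations satisfying (3), has the following properties.*

*If the problem is infeasible, this is detected at a finite depth. Otherwise there is a constant $C$ such that, at all sufficiently large depths $k$:*

1. *$U_k-L_k\le C\,4^{-k}$;*
2. *the incumbent is strictly feasible and lies within $C\,2^{-k}$ of a global minimizer;*
3. *the total number of live cells, over the decision variables and all subformulas, is at most $C$.*

*In particular, a feasible point and a lower bound with gap at most $\varepsilon$ are obtained with $O(\log(1/\varepsilon))$ cells, affine approximations and arithmetic operations. The constants depend on the perturbed problem and on $\delta_0$.*

*Proof.* The infeasible case is covered by Theorem 6. Below, $C$ denotes constants independent of $k$.

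*The gap.* Adding a constant $\theta$ to all atoms of $g$ replaces $g$ by $g+\theta$, and hence $v(b)$ by $v(b-\theta)$. This operation moves $c$ along a fixed direction. The function $v$ is finite and monotone on $[\min g,\infty)$, so it has a finite derivative almost everywhere on this interval.

Moreover, $v(b)$ is lower semicontinuous in $(c,b)$. The set of $c$ for which the problem is feasible and the quotients $2^j|v(\pm2^{-j})-v(0)|$ are not eventually bounded is therefore Borel. It meets each line in the fixed direction in a null set, so it is null by Fubini's theorem. Outside this set, monotonicity gives $|v(b)-f^*|\le C|b|$ for small $|b|$. The first assertion follows from (3) and (5).

We now also assume the conclusion of Proposition 12, and put $w=2^{-k}$.

*Decision cells.* By Step 1 and Proposition 3, every retained decision cell contains a point $x$ with $g(x)\le2\delta_k$ and $f(x)\le U_k+2\delta_k$. The incumbent satisfies these inequalities too. By the first assertion,

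$$\max\big(f(x)-f^*,\ g(x)\big)\le Cw^2.$$

Starting from $\Phi$, make the moves that choose $x_1,\dots,x_n$ in turn. The successive values are nondecreasing, from $0$ to at most $Cw^2$. Each move thus has loss at most $Cw^2$. Applying Proposition 12 $n$ times shows that $x$ lies within $Cw$ of a global minimizer. This proves the second assertion. There are finitely many global minimizers, because $\mathcal T$ is finite, so the number of retained decision cells is bounded.

*Parameter cells.* We claim that, for large $k$, each retained cell of a subformula $\psi$ of $g$ lies within $Cw$ of a point $p$ such that $(\psi,p)\in\mathcal T$.

A retained cell of $g$ lies within $Cw$ of a global minimizer $x_*$. If $g(x_*)<0$, then for large $k$ we have $g_k<-\delta_k$ on this cell, and Step 2 would have marked it. Hence $g(x_*)=0$ and $(g,x_*)\in\mathcal T$.

Suppose that the claim holds for $\psi$, and consider a retained cell of an immediate subformula $\psi'$. It contains the end point of a move that starts in a retained cell of $\psi$ and satisfies (4). By Proposition 3, this move has loss at most $4\delta_k=4\delta_0w^2$. It starts within $Cw$ of a node of $\mathcal T$. By Proposition 12, it ends within $Cw$ of a node of $\mathcal T$, with a larger constant. This proves the claim by induction on the nesting.

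A ball of radius $Cw$ meets a bounded number of cells of depth $k$, and $\mathcal T$ is finite. The number of retained cells is therefore bounded. Each produces at most $2^N$ live cells at the next depth, which proves the third assertion.

Finally, the tolerance is reached by depth $\frac12\log_2(1/\varepsilon)+O(1)$. By Remark 5, each depth requires a bounded number of operations. □

## 5. Conclusion

The convergence theorem of [14] for upper bounds has been extended to arbitrarily nested semi-infinite constraints, including GSIPs. Uniqueness and MFCQ are replaced by stability. For almost all C² problems, neither decision boxes nor parameter boxes cluster, and the total work is logarithmic in the tolerance. The proof allows persistent lower-level degeneracy. It shows that, generically, each optimal scalar choice is either a sharp extremum or a nondegenerate extremum of a smooth function.

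The result is asymptotic. Its constants are not uniform over problems and may grow very quickly with the dimension and the nesting. No numerical experiments are reported. The atoms are perturbed independently, so Theorem 13 does not address structures that require the same function to occur twice, such as equality constraints or value-function reformulations of bilevel programs.
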